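\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Ai}{\mathcal{A}}
\newcommand{\Bi}{\mathcal{B}}
\newcommand{\Ci}{\mathcal{C}}
\newcommand{\Di}{\mathcal{D}}
\newcommand{\Ei}{\mathcal{E}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\Gi}{\mathcal{G}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\Ki}{\mathcal{K}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Ni}{\mathcal{N}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ri}{\mathcal{R}}
\newcommand{\Si}{\mathcal{S}}
\newcommand{\Ti}{\mathcal{T}}
\newcommand{\Sf}{\mathfrak{S}}

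\begin{document}

\title{Finite-time Quasi-Local Stabilization\\ of Full-Rank Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a full-rank state of a finite-dimensional multipartite quantum system can be reached exactly, from every initial condition, by a finite sequence of quasi-local channels that each leave it invariant. We show that, once a maximally mixed qubit is attached to each subsystem, this is possible if and only if the state is asymptotically stabilizable with the same neighborhoods. No ancilla is needed for Gibbs states of commuting, bounded, finite-range interactions on graphs of bounded degree: at every positive temperature, it suffices to use neighborhoods whose radius depends on the temperature but not on the system size. These two results do not bound the length of the sequence. For the same Gibbs states, with a maximally mixed ancilla of bounded dimension at each site, we prove that polynomially many channels suffice at high temperature or, on lattices, under a finite-size gap condition. For the square-lattice Ising model with such ancillas and bounded neighborhoods, the required length is polynomial above the critical temperature and superpolynomial below it. The channels have exact real parameters, which we do not claim to be efficiently computable.
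\end{abstract}

\section{Introduction}

Engineered dissipation can steer a many-body quantum system to a chosen state without any knowledge of where it started \cite{kraus,vwc}. One speaks of {\em stabilization} when, in addition, every operation leaves the target invariant. If each operation may act only on one of a given list of neighborhoods, the targets that can be obtained asymptotically are called {\em quasi-locally stabilizable} (QLS). Ticozzi, Zuccato, Johnson and Viola \cite{tzjv}, building on \cite{jtv16}, characterized the pure and the full-rank QLS states. They showed that these states are stabilized by alternating idempotent completely positive trace-preserving (CPTP) maps, or {\em CPTP projections}. The main full-rank examples are Gibbs states of commuting Hamiltonians, for which the method is a quantum Gibbs sampler \cite{kb}.

Discrete-time dynamics, unlike a semigroup, can arrive at its equilibrium exactly. Finite-time stabilizability is defined in \cite{tzjv}, and its characterization is left there as an open problem. The closest subsequent work is by Johnson, Ticozzi and Viola \cite{jtv17}. For pure targets they obtain a necessary condition, and show that it is sufficient when the neighborhood unitaries fixing the target generate all the unitaries that fix it. For mixed targets they give sufficient conditions based on a factorization over virtual subsystems, under which the order of the maps is irrelevant.

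Correlated full-rank states look like poor candidates for exact convergence. No configuration can be recognized as wrong, and the projections themselves need not terminate: for the Ising model at any finite temperature, no finite product of single-site projections reaches equilibrium. Guarantees for quantum Gibbs samplers are accordingly stated up to an error $\varepsilon$ \cite{kb,fang,rouze}. Perfect sampling methods \cite{propp,franca} remove the error, but they use a random running time and an external record. Exact convergence after a fixed number of steps is known for certain consensus and gossip algorithms \cite{hendrickx,shi} and for shuffling by lazy swaps \cite{angel}, where the equilibrium is uniform. It is also known for general distributions if invariance is given up \cite{olesker}.

In this work we show that a small amount of extra room turns asymptotic convergence into exact convergence.
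\begin{itemize}
\item A full-rank state is QLS if and only if it becomes finite-time QLS when one maximally mixed qubit is attached to each site (Theorem~\ref{thm:char}). The neighborhoods are otherwise unchanged.
\item Gibbs states of commuting, bounded, finite-range interactions on bounded-degree graphs are finite-time QLS without ancillas, at every positive temperature (Theorem~\ref{thm:gibbs}). The neighborhoods have a temperature-dependent radius that does not grow with the system. No decay of correlations is assumed.
\item At high temperature, or on lattices under a finite-size gap condition, these Gibbs states can be stabilized exactly by polynomially many maps (Theorem~\ref{thm:poly}). This uses one maximally mixed ancilla of bounded dimension per site, and it covers the whole high-temperature phase of the square-lattice Ising model (Corollary~\ref{cor:ising}).
\end{itemize}
The first two statements carry no bound on the number of maps. In all three the order of the maps is prescribed, and their parameters are exact real numbers.

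The common mechanism is cancellation. A CPTP projection can be perturbed in many directions, and with either sign, without losing complete positivity. We use such perturbations to divert a weak copy of the deviation from equilibrium into a protected mode. The remaining deviation then relaxes until it is much smaller than the copy, which is fed back with the opposite sign. Computing with the deviation of a highly mixed state is familiar from the one-clean-qubit model \cite{knill}. Here it has to be done by maps that all preserve the target.

Section~\ref{sec:prelim} fixes the setting and recalls the facts we need on CPTP projections. Section~\ref{sec:method} develops the cancellation method into a general criterion. Section~\ref{sec:ql} contains the three main theorems and the Ising example. The estimate behind the polynomial bound is proved in the Appendix.

\section{Preliminary material}\label{sec:prelim}

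\subsection{Models and stability notions}

Let $\Hi=\bigotimes_{x=1}^n\Hi_x$, where the sites have finite dimensions $d_x\geq2$, and let $\{\Ni_j\}$ be a list of sets of sites, the {\em neighborhoods}. The target $\rho$ is a full-rank state. We call a CPTP map {\em admissible} if it fixes $\rho$ and acts as the identity outside one neighborhood. A {\em word} is a finite composition of admissible maps, and a {\em limit word} is a limit of words. Compositions of limit words are limit words.

\begin{defin}[See \cite{tzjv}]
The state $\rho$ is {\em QLS} if there is a sequence of admissible maps under which every state, started at any time, converges to $\rho$. It is {\em finite-time QLS} if some word sends every state to $\rho$.
\end{defin}

Let $V$ be the real space of Hermitian operators and $V_0$ its traceless subspace. Then $\rho$ is finite-time QLS if and only if some word vanishes on $V_0$. We write $\Id$ for the identity map, and $\Di_B(X)=(I_B/\dim\Hi_B)\otimes\Tr_BX$ for the depolarizing map on a set of sites $B$. A linear map is {\em trace-annihilating} if all its outputs are traceless.

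We use the inner product
\[
\langle X,Y\rangle_\rho=\Tr(X^\dag\rho^{-1/2}Y\rho^{-1/2}),
\]
for which $V_0$ is the orthogonal complement of $\rho$ in $V$. Every CPTP map fixing $\rho$ is a contraction for it \cite{petz,temme}.

\subsection{CPTP projections and their perturbations}

A unital $\dag$-algebra $\Ai\subseteq\Bi(\Hi)$ is {\em invariant} if $\rho^{it}\Ai\rho^{-it}=\Ai$ for all real $t$. It is {\em local} if it is supported on one neighborhood. We use three known facts.

First \cite{takesaki}, \cite[Sec.~II-B and Props.~2, 3]{tzjv}, an invariant algebra comes with a decomposition
\[
\Hi=\bigoplus_\ell\Hi_{S,\ell}\otimes\Hi_{F,\ell},\qquad
\Ai=\bigoplus_\ell I\otimes\Bi(\Hi_{F,\ell}),\qquad
\rho=\bigoplus_\ell\rho_\ell\otimes\tau_\ell ,
\]
where the $\tau_\ell$ are full-rank states. With $\Pi_\ell$ the projector on the $\ell$-th summand, the map
\begin{equation}\label{eq:proj}
\Ei_\Ai(X)=\bigoplus_\ell\Tr_{F,\ell}(\Pi_\ell X\Pi_\ell)\otimes\tau_\ell
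\end{equation}
is CPTP. It is the orthogonal projection onto $\rho\Ai'$, where $\Ai'$ is the commutant. It is admissible when $\Ai$ is local.

Second, by the von Neumann--Halperin theorem \cite{halperin}, powers of a product of orthogonal projections converge to the projection onto the intersection of their ranges. Hence $\Ei_\Ai$ is a limit word whenever $\Ai$ is generated by local invariant algebras.

Third \cite[Sec.~IV-B and Thm.~9]{tzjv}, each $\Ni_j$ supports an invariant algebra $\Ai_j$ such that every admissible map on $\Ni_j$ fixes $\rho\Ai_j'$ pointwise. The state $\rho$ is QLS if and only if
\begin{equation}\label{eq:qls}
\bigcap_j\rho\Ai_j'=\spn(\rho),
\end{equation}
that is, if and only if the $\Ai_j$ generate $\Bi(\Hi)$.

Let $\Sf(\Ai)$ be the algebra of maps $M(X)=\sum_ra_rXb_r$ with $a_r,b_r\in\Ai$, and let $\Sf_h(\Ai)$ consist of those that preserve Hermiticity. The {\em size} of $M$ is the infimum of $\sum_r\|a_r\|\|b_r\|$ over such representations. If two algebras commute, so do the corresponding maps.

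\begin{lemma}\label{lem:pert}
Let $\Ai$ be invariant and supported on sites of total dimension $d_\Ai$. Let $t_\Ai$ be the smallest eigenvalue of the $\tau_\ell$, and let $M\in\Sf(\Ai)$.
\begin{itemize}
\item[(i)] If $M$ is trace-annihilating, then $\Ei_\Ai M=0$.
\item[(ii)] If $M\in\Sf_h(\Ai)$ has size at most $t_\Ai/d_\Ai$, then $\Ei_\Ai+M$ is completely positive.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(i) The operator $\Ei_\Ai(X)$ depends only on the numbers $\Tr(YX)$ with $Y\in\Ai'$. For such $Y$ we have $\Tr(YM(X))=\Tr M(YX)=0$.

(ii) Write $\tau_\ell=\sum_it_{\ell,i}\ket i\bra i$. The operators $k_\mu=\sqrt{t_{\ell,i}}\,I\otimes\ket i\bra{i'}$, with $\mu=(\ell,i,i')$, are Kraus operators for $\Ei_\Ai$ and form a basis of $\Ai$. Since $\sum_\ell\dim\Hi_{F,\ell}\leq d_\Ai$, the coordinate vector of $a\in\Ai$ in this basis has squared norm at most $d_\Ai\|a\|^2/t_\Ai$. Thus $M(X)=\sum m_{\mu\nu}k_\mu Xk_\nu^\dag$ for a unique matrix $m$, which is Hermitian and has norm at most one. The matrix of $\Ei_\Ai+M$ is $I+m\geq0$.
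\end{IEEEproof}

The same Kraus operators show that $\Ei_\Ai$ belongs to $\Sf_h(\Ai)$ and has size at most $d_\Ai$.

\section{Terminating projection methods}\label{sec:method}

\subsection{Relays and moves}

The following structure lets a weak signal be carried through the system and processed on the way.

\begin{defin}
A {\em relay} for $\rho$ consists of a nonempty set of sites, the {\em stations}, a local invariant algebra $\Ci_v\supseteq\Bi(\Hi_v)$ for each station $v$, and finitely many local invariant algebras $\Li_j$, the {\em links}. With
\[
\Pp_v=\Ei_{\Ci_v},\qquad \Gi_j=\Ei_{\Li_j},\qquad W=\{X\in V:\Pp_vX=X\text{ for all }v\},
\]
we require the following.
\begin{itemize}
\item[(R1)] The $\Ci_v$ commute pairwise. Each $\Li_j$ either commutes with $\Ci_v$ or contains it. In the latter case we say that $v$ {\em lies on} $j$.
\item[(R2)] The incidence graph of stations and links is connected, and the links generate $\Bi(\Hi)$.
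\item[(R3)] The maps in $\bigcup_j\Sf_h(\Li_j)$ that leave $W$ invariant generate, by restriction, the algebra of all linear maps of $W$.
\end{itemize}
\end{defin}

By (R1), each $\Gi_j$ leaves $W$ invariant. At a station $v$, choose traceless Hermitian operators $\sigma_1,\sigma_2,\sigma_3$ on $\Hi_v$ with $\Tr(\sigma_s\sigma_{s'})=\delta_{ss'}$. Put $\iota_{v,0}=\Id$ and $\kappa_{v,0}=\Pp_v$, and for $s=1,2,3$ put
\[
\iota_{v,s}(X)=\sigma_s\otimes\Tr_vX,\qquad
\kappa_{v,s}(X)=\Pp_v\Big(\frac{I_v}{d_v}\otimes\Tr_v\big[\sigma_s(X-\Pp_vX)\big]\Big).
\]
These maps belong to $\Sf_h(\Ci_v)$. Lemma~\ref{lem:pert}(i) gives $\Pp_v\iota_{v,s}=0$ for $s\geq1$, and $\Pp_v\Di_v=\Pp_v$. Therefore
\begin{equation}\label{eq:read}
\kappa_{v,s}\iota_{v,s'}(X)=\delta_{ss'}X,\qquad X\in W,\quad 0\leq s,s'\leq3 .
\end{equation}
For $X_0,\ldots,X_3\in W$ we write
\[
[X_0;X_1,X_2,X_3]_v=\sum_{s=0}^3\iota_{v,s}(X_s).
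\]
We call $X_0$ the {\em principal part} and $X_1,X_2,X_3$ the {\em registers}. The registers are linear components of one operator, and not separate physical systems.

\begin{lemma}[Moves]\label{lem:move}
Assume (R1), and let $v,w$ lie on the link $j$. Let $L_{ss'}\in\Sf_h(\Li_j)$, $0\leq s,s'\leq3$, leave $W$ invariant. Suppose that $L_{00}=0$, that each $L_{s0}$ annihilates $\rho$, and that each $L_{0s}$ is trace-annihilating. Then for small $c>0$ there is an admissible map that sends every $[X_0;X_1,X_2,X_3]_v$ to $[X_0';X_1',X_2',X_3']_w$, where
\begin{equation}\label{eq:move}
X_s'=\delta_{s0}\,\Gi_jX_0+c\sum_{s'}L_{ss'}X_{s'} .
\end{equation}
How small $c$ must be depends only on upper bounds for $d_{\Li_j}$, $1/t_{\Li_j}$ and the sizes of the $L_{ss'}$.
\end{lemma}

\begin{IEEEproof}
The map $M=\sum_{s,s'}\iota_{w,s}L_{ss'}\kappa_{v,s'}$ lies in $\Sf_h(\Li_j)$ and is trace-annihilating. It annihilates $\rho$ by \eqref{eq:read} and the assumption on $L_{s0}$. By Lemma~\ref{lem:pert}(ii), $\Gi_j+cM$ is admissible for small $c$. Equation \eqref{eq:move} follows from \eqref{eq:read}, since $\Gi_j\iota_{v,s}=0$ for $s\geq1$ by Lemma~\ref{lem:pert}(i).
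\end{IEEEproof}

We call such a map a {\em move}. We always take $c\leq1$, and when a move is given by listing some of the $L_{ss'}$, the others are zero.

\begin{lemma}[Programs]\label{lem:prog}
Given a relay and stations $v,w$, there are a number $g>0$ and a product $\Si$ of the $\Gi_j$ with the following property. For every linear map $L$ of $W$ with $\|L\|\leq1$, some word sends $[X_0;X_1,0,0]_v$ to $[\Si X_0;gLX_1,0,0]_w$ for all $X_0,X_1\in W$.
\end{lemma}

\begin{IEEEproof}
Choose a basis of the linear maps of $W$ that consists of products of the maps in (R3), and expand $L$ in it. The coefficients are bounded uniformly in $L$. We use only moves with $L_{0s}=L_{s0}=0$. Those with $L_{11}=L_{22}=L_{33}=\Id$ transport the registers, and by (R2) they reach every link.

For each basis element in turn, do the following, keeping any register that is not mentioned. Copy register 1, multiplied by the coefficient, into register 2. Apply the factors of the basis element to register 2, each on its own link. Add register 2 to register 3 and erase register 2. At the end, put register 3 in place of register 1, erase the other two, and travel to $w$.

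The itinerary does not depend on $L$, and a single $c$ serves all these moves. Each move multiplies all three registers by $c$, so the claim holds with $g$ a power of $c$.
\end{IEEEproof}

\subsection{A criterion for finite-time convergence}

The next result reduces exact convergence to a statement about limits.

\begin{thm}[Finite-time criterion]\label{thm:crit}
Suppose that $\rho$ has a relay. Fix a station $v$ and let
\[
\xi=[0;\rho,0,0]_v=\sigma_1\otimes\Tr_v\rho .
\]
Assume that, for every $Y\in W\cap V_0$, some limit word sends $Y+\xi$ to a nonzero multiple of $\xi$. Then $\rho$ is finite-time QLS.
\end{thm}

\begin{IEEEproof}
Call $X\in V_0$ {\em mortal} if some word annihilates it. Multiples of mortal operators are mortal, and so is any element of $V_0$ that a word sends to a mortal operator.

{\em Step 1: every $X\in V_0$ close to $\xi$ is mortal.} By (R2) there is a walk from $v$ that uses links $j_1,\ldots,j_m$ in succession and includes every link. Put $\Si_1=\Gi_{j_m}\cdots\Gi_{j_1}$. An operator fixed by a product of orthogonal projections is fixed by each of them. By (R2), an operator fixed by $\Si_1$ is thus a multiple of $\rho$, and $\Id-\Si_1$ is invertible on $W\cap V_0$.

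Let the $t$-th move along this walk have $L_{01}=c^{m-t}(\Id-\Gi_{j_t})$ and $L_{11}=\Id$, except that $L_{11}=0$ for $t=m$. Start from $[Y;Z,0,0]_v$. Before move $t$ the first register is $c^{t-1}Z$, so the move applies $\Gi_{j_t}$ to the principal part and adds $c^m(\Id-\Gi_{j_t})Z$. The sum telescopes, and the final operator is
\begin{equation}\label{eq:cancel}
\Si_1Y+c^m(\Id-\Si_1)Z .
\end{equation}

Now take $X\in V_0$. Apply $\Pp_u$ for all stations $u\neq v$, and then $\Pp_v+c'\iota_{v,1}\kappa_{v,1}$, which is admissible for small $c'>0$. By (R1) the result has the form $[X_0;X_1,0,0]_v$, with $X_0\in W\cap V_0$ and $X_1\in W$ depending linearly on $X$. For $X=\xi$ we get $X_0=0$ and $X_1=c'\rho$. Let $g,\Si$ be given by Lemma~\ref{lem:prog} for $w=v$, and set
\[
Z=-c^{-m}(\Id-\Si_1)^{-1}\Si_1\Si X_0,\qquad L(\cdot)=\frac{\Tr(\cdot)}{g\Tr X_1}\,Z .
\]
If $X$ is close enough to $\xi$, then $\|L\|\leq1$. The program for $L$ produces $[\Si X_0;Z,0,0]_v$, and for this operator \eqref{eq:cancel} is zero.

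{\em Step 2: every $X\in V_0$ is mortal.} After applying all the $\Pp_u$, we may assume $0\neq X\in W\cap V_0$. Some link satisfies $(\Id-\Gi_j)X\neq0$. A move with $L_{10}=\Id-\Gi_j$ then makes the first register nonzero. A program turns this register into a positive multiple of $\rho$ and brings it to $v$. We have reached a multiple of $Y+\xi$ with $Y\in W\cap V_0$. By hypothesis, words take this operator arbitrarily close to a nonzero multiple of $\xi$, and Step 1 applies.

{\em Step 3.} Take a word of minimal rank on $V_0$. If its image contained some $X\neq0$, appending a word that annihilates $X$ would lower the rank. Hence this word vanishes on $V_0$.
\end{IEEEproof}

\section{Finite-time quasi-local stabilization}\label{sec:ql}

\subsection{Stabilizability with maximally mixed ancillas}

When ancillas are attached to the sites, each neighborhood is understood to include the ancillas of its sites. We write $\omega$ for the maximally mixed state of the ancillas. Finite-time stabilization of $\rho\otimes\omega$ has its usual meaning: every map fixes $\rho\otimes\omega$, and the joint initial state is arbitrary.

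\begin{thm}[Full-rank states]\label{thm:char}
Attach one qubit to each site. For any neighborhood structure and any full-rank state $\rho$, the state $\rho\otimes\omega$ is finite-time QLS if and only if $\rho$ is QLS, that is, if and only if \eqref{eq:qls} holds.
\end{thm}

\begin{IEEEproof}
For necessity, let $\Phi$ be admissible for $\rho\otimes\omega$ on $\Ni_j$, and let $X\in\rho\Ai_j'$. The map $\Tr_{\rm anc}\Phi(\cdot\otimes\omega)$ is admissible for $\rho$, so it fixes $X$. The orthogonal projection $\Di_{\rm anc}$ therefore sends $\Phi(X\otimes\omega)$ to $X\otimes\omega$. Since $\Phi$ is a contraction, $\Phi(X\otimes\omega)=X\otimes\omega$. If \eqref{eq:qls} fails, all words thus fix a common nonzero traceless operator.

For sufficiency, suppose first that the sites split into two sets and that no neighborhood meets both. The $\Ai_j$ in each set then generate the full algebra of that set, which is consequently invariant. So $\rho$ is a product of two QLS states, and these can be treated separately. We may therefore assume that the neighborhoods form a connected family.

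Take the ancillas as stations, with $\Ci_v=\Bi(\Hi_v)$. Let $\Li_j$ be generated by $\Ai_j$ and all operators on the ancillas of $\Ni_j$. Conditions (R1) and (R2) hold, and $W$ consists of the operators $X\otimes\omega$. Left and right multiplications by elements of the $\Ai_j$ generate all complex-linear maps of $\Bi(\Hi)$. Since $\Sf(\Ai_j)$ is the complex span of $\Sf_h(\Ai_j)$, the latter sets generate all real-linear maps of the Hermitian operators. This is (R3).

Finally, alternate the projections $\Ei_{\Ai_j}$ on the system alone. This gives the limit word $X\mapsto\rho\otimes\Tr_{\rm sys}X$, which annihilates $W\cap V_0$ and fixes $\xi$. Theorem~\ref{thm:crit} applies.
\end{IEEEproof}

\noindent{\em Remark:} Pure ancillas would add no power. Every state is dominated by a multiple of $\rho$, so a map fixing $\rho\otimes\ket0\bra0$ preserves the set of states $\sigma\otimes\ket0\bra0$. On this set it acts as an admissible map for $\rho$.

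\subsection{Commuting Gibbs states without ancillas}\label{sec:gibbs}

For the rest of the paper, the sites have dimension $d$ and are the vertices of a connected graph of degree at most $\Delta$, with $n\geq2$. The target is
\begin{equation}\label{eq:gibbs}
\rho=\frac{e^{-\beta H}}{\Tr e^{-\beta H}},\qquad H=\sum_Kh_K,\qquad[h_K,h_{K'}]=0,\qquad\sum_{K\ni x}\|h_K\|\leq1\ \text{ for all }x,
\end{equation}
where $0\leq\beta<\infty$ and the Hermitian term $h_K$ is supported on the clique $K$. Any commuting, bounded, finite-range interaction on a bounded-degree graph takes this form after rescaling and adding edges.

For a set of sites $B$, let $B^+$ consist of the sites within distance one of $B$, and let $H_B$ be the sum of the terms that meet $B$. Let $\Ai_B$ be the smallest invariant algebra containing $\Bi(\Hi_B)$, and put $\Ei_B=\Ei_{\Ai_B}$. The operator $H-H_B$ commutes with $\Bi(\Hi_B)$ and with $H_B$, hence with $\Ai_B$. Thus
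\begin{equation}\label{eq:mod}
\rho^za\rho^{-z}=e^{-z\beta H_B}a\,e^{z\beta H_B},\qquad a\in\Ai_B,\quad z\in\mathbb C .
\end{equation}
It follows that $\Ai_B$ is supported on $B^+$. If $C$ is at distance at least two from $B$, then the invariant algebra $\Ai_B'$ contains $\Bi(\Hi_C)$, so $\Ai_B$ commutes with $\Ai_C$. Moreover, the ratios of eigenvalues of each $\tau_\ell$ are eigenvalues of $a\mapsto\rho a\rho^{-1}$ on $\Ai_B$. They are therefore at most $e^{2\beta|B|}$, which gives
\begin{equation}\label{eq:t}
t_{\Ai_B}\geq e^{-2\beta|B|}d^{-|B^+|}.
\end{equation}

Without ancillas, a mode that we protect from relaxation may be correlated with the rest of the system. We deal with this by protecting the parity of many spins, whose correlation with the rest is weak enough to be corrected by one local map.

\begin{thm}[Commuting Gibbs states]\label{thm:gibbs}
For every $\beta,\Delta,d$ there is a radius $R$, independent of $n$, such that every state \eqref{eq:gibbs} is finite-time QLS with respect to the balls of radius $R$.
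\end{thm}

\begin{IEEEproof}
Put
\[
c_0=e^{-2\beta(\Delta+1)}d^{-4(\Delta+1)^2},\qquad q=(1+e^{-2\beta})^{-1}.
\]
Choose $k\geq3$ with $\eta\equiv q^k\leq c_0/16$, and let $R=3k$. As stations, take a maximal set of sites at pairwise distance at least three, and let $\Ci_u=\Ai_u$. Fix a station $v$. We may assume that some site is at distance $3(k-1)$ from $v$. Otherwise one ball covers the graph, and $X\mapsto\rho\Tr X$ is admissible.

{\em The relay.} Assign each site to a nearest station. This gives disjoint cells $\Omega_u$, each containing $u^+$ and lying within distance two of $u$. For two cells joined by an edge, take the link $\Ai_{\Omega_u\cup\Omega_w}$. It is supported within distance $8\leq R$ of $u$. Every other station is at distance at least two from $\Omega_u\cup\Omega_w$, so (R1) holds, and (R2) is clear. Since $\Pp_u$ acts within $\Omega_u$, we have $W=\bigotimes_uW_u$, where $W_u$ is the space of Hermitian operators on $\Omega_u$ fixed by $\Pp_u$. If $L$ is a linear map of $W_u$, then $L\Pp_u$ is a Hermiticity-preserving map on the cell. This gives (R3).

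{\em The parity.} Let $C$ consist of $k$ sites on a geodesic from $v$, at distances $0,3,\ldots,3(k-1)$. For $x\in C$, each factor $\Hi_{F,\ell}$ of $\Ai_x$ has dimension at least two, because $\Ai_x\supseteq\Bi(\Hi_x)$. The bound on ratios then gives $\|\tau_\ell\|\leq q$. Order an eigenbasis of $\tau_\ell$ by decreasing eigenvalue, and let $z_\ell$ be diagonal in it with entries $+1,-1,+1,\ldots$. Then $0\leq\Tr(z_\ell\tau_\ell)\leq q$. Define
\[
z_x=\bigoplus_\ell I\otimes z_\ell,\qquad\mu_x=\sum_\ell\Tr(z_\ell\tau_\ell)\Pi_\ell,\qquad z=\prod_{x\in C}z_x,\qquad\mu=\prod_{x\in C}\mu_x .
\]
The Hermitian operators $z,\mu\in\Ai_C$ commute with each other and with $\rho$. The algebras $\Ai_x$, $x\in C$, commute, so $\Ei_C=\prod_{x\in C}\Ei_x$. From \eqref{eq:proj} we get
\begin{equation}\label{eq:parity}
z^2=I,\qquad\|\mu\|\leq\eta,\qquad\Ei_C(z\rho)=\Ei_C(\mu\rho)=\mu\rho .
\end{equation}
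In particular $\bar z\equiv\Tr(z\rho)$ satisfies $|\bar z|\leq\eta$, and $z$ is not a scalar. Put $\zeta=(z-\bar z)\rho\in V_0$. We now send $Y+\xi$, with $Y\in W\cap V_0$, to a nonzero multiple of $\xi$ in four steps.

{\em (a) Exciting the parity.} Let $z_0$ be the traceless part of $z$ as an operator on $C^+$, and let $L(X)=z_0\otimes\Tr_{C^+}X$. The two maps $\Ei_{C^+}\pm cL\kappa_{v,1}$ are admissible for small $c$. Their outputs on $Y+\xi$ differ by $2cL(\rho)$, and $\Tr(zL(\rho))=\Tr z_0^2>0$. One of the outputs is thus an $X\in V_0$ with $\Tr(zX)\neq0$.

{\em (b) Relaxing everything else.} Consider the local invariant algebras $\Ai_{C^+}\cap\{z\}'$ and $\Ai_x$ for $x\notin C^+$. They all commute with $z$. Conversely, an operator commuting with all of them is supported on $C^+$, and it commutes with every operator on $C^+$ that commutes with $z$. Their joint commutant is therefore $\spn\{I,z\}$. So the orthogonal projection onto $\spn\{\rho,z\rho\}$ is a limit word. Since $\langle\zeta,X\rangle_\rho=\Tr(zX)\neq0$, it sends $X$ to a nonzero multiple of $\zeta$.

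{\em (c) Writing a marginal.} Let $U=v^+$. For a traceless Hermitian operator $\Theta$ on $U$, put $L_\Theta(X)=\Theta\otimes\Tr_UX$. This map has size at most $d^{2|U|}\|\Theta\|$. By Lemma~\ref{lem:pert} and \eqref{eq:t}, the maps $\Ei_U\pm L_\Theta$ are CPTP whenever $\|\Theta\|\leq c_0$. With $f=(z-\mu)/2$, define
\[
\Phi(X)=\frac12\sum_\pm(\Ei_U\pm L_\Theta)\,\Ei_C\Big(\sqrt{I\pm f}\,X\sqrt{I\pm f}\Big).
\]
This map is CPTP and acts within distance $R$ of $v$. On operators that commute with $f$ it is given by
\[
\Phi(X)=\Ei_U\Ei_C(X)+L_\Theta\Ei_C(fX).
\]
By \eqref{eq:parity} we have $\Ei_C(f\rho)=0$, so $\Phi$ fixes $\rho$ and is admissible. The marginal of $\Phi(\zeta)$ on $U$ is $N+\theta\Theta$, where $N$ is the marginal of $\Ei_U((\mu-\bar z)\rho)$ and
\[
\theta=\Tr(f\zeta)=\tfrac12\big(1-\Tr(\mu z\rho)\big)\geq\tfrac14 .
\]
The operator $N$ is traceless and $\|N\|\leq\|(\mu-\bar z)\rho\|_1\leq2\eta$. Let $\xi_U$ be the marginal of $\xi$ on $U$, and choose $\Theta=(\epsilon\xi_U-N)/\theta$. Since $8\eta\leq c_0/2$, we have $\|\Theta\|\leq c_0$ for small $\epsilon>0$. Then $\Phi(\zeta)$ and $\epsilon\xi$ have the same marginal on $U$.

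{\em (d) Relaxing the complement.} Let $B$ be the complement of $U$. The algebra $\Ai_B$ is generated by the $\Ai_x$ with $x\in B$, so $\Ei_B$ is a limit word. By Lemma~\ref{lem:pert}(i), $\Ei_B=\Ei_B\Di_B$, so its output depends only on the marginal on $U$. It commutes with $\iota_{v,1}$ and hence fixes $\xi$. Thus $\Ei_B\Phi(\zeta)=\epsilon\xi$, and Theorem~\ref{thm:crit} applies.
\end{IEEEproof}

\subsection{Stabilization in polynomial time}

Theorem~\ref{thm:crit} removes one dimension of $V_0$ at a time. An efficient protocol has to cancel all of them at once. We achieve this by storing the whole deviation and computing what will be left of it after relaxation.

\begin{thm}[Polynomial length]\label{thm:poly}
Let $\rho$ be as in \eqref{eq:gibbs}, and assume one of the following.
\begin{itemize}
\item[(a)] $\beta\leq\beta_0$, where $\beta_0>0$ is a constant depending only on $\Delta$ and $d$.
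\item[(b)] The sites lie in $\mathbb Z^D$, and adjacent sites have $\ell^1$-distance at most $r$. There are an integer $b$ and a number $\gamma_0>2\Delta r/b$ such that, for every cube $\Lambda$ of side $b$, the nonzero eigenvalues of $\sum_{x\in\Lambda}(\Id-\Ei_x)$ are at least $\gamma_0$. The sum runs over the sites in $\Lambda$.
\end{itemize}
Then one can attach an ancilla of dimension $O(1)$ to each site so that $\rho\otimes\omega$ is finite-time QLS with respect to the neighborhoods $x^+$, by a word of length $\poly(n)$.
\end{thm}

Here and below, implied constants and polynomials depend only on $\beta,\Delta,d$ and the parameters in (b). The gap condition in (b) holds, in particular, if the gap is bounded below uniformly over all cubes.

Regard $\Bi(\Hi)$, with the Hilbert--Schmidt inner product, as the state space of $n$ qudits of dimension $d^2$. We fix an orthonormal basis $\{e_i\}$ of the operators on one site, and write $\ket X$ for the coordinate vector of $X$. Add $O(\log n)$ work qubits. A {\em gate} is a contraction acting on $O(1)$ of the qudits and on the work qubits.

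\begin{defin}
A linear map $\Ki$ of $\Bi(\Hi)$ has {\em weight} $w$ if $\Ki\otimes\ket0\bra0$ equals $w$ times a product of $\poly(n)$ gates, where $\ket0$ is the zero state of the work qubits.
\end{defin}

This is an exact block encoding with normalization $w$. A weight can always be increased. For polynomially many maps, weights multiply under composition. They also add under sums \cite{childs}: with $O(\log n)$ further work qubits, prepare $\sum_i\sqrt{w_i/w}\ket i$ for $w=\sum_iw_i$, apply the $i$-th product controlled on $i$, and apply the adjoint of the preparation. We only nest sums to a bounded depth.

A product of $O(n)$ maps of bounded support and norm has weight $e^{O(n)}$. We need one such product in particular. The maps
\[
\Ti_x(X)=\rho^{1/2}\,\Di_x(\rho^{-1/2}X\rho^{-1/2})\,\rho^{1/2}
\]
are commuting idempotents that fix $\rho$. By \eqref{eq:mod}, $\Ti_x\in\Sf_h(\Ai_x)$ has bounded size. The product $\prod_x\Ti_x$ has range $\spn(\rho)$, and
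\begin{equation}\label{eq:nu}
\Big(\prod_x\Ti_x\Big)(I)=\nu\rho,\qquad\nu=d^{-n}\Tr\rho^{-1}\geq d^n .
\end{equation}
Hence the map $\Ei_\infty(X)=\rho\Tr X$, which equals $(d^n/\nu)\prod_x\Ti_x\prod_x\Di_x$, has weight $e^{O(n)}$.

A spectral gap makes the residue of a long relaxation small in norm. We need the stronger statement that it has small weight, which is proved in the Appendix.

\begin{prop}\label{prop:weight}
Under (a) or (b), there is a product $\Ri$ of $n$ admissible maps, acting on the neighborhoods $x^+$ without ancillas, such that $\Ri^p(\Id-\Ei_\infty)$ has weight $e^{O(n)-\Omega(p/n^4)}$ for $p\leq\poly(n)$. The constants in the exponent do not depend on $p$.
\end{prop}

The ancilla at each site consists of a {\em flag} qubit and a {\em memory}. The Hilbert space of the memory is
\[
\big(\mathbb C^{d^2}\otimes(\mathbb C^2)^{\otimes O(1)}\big)\oplus\mathbb C\ket\emptyset .
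\]
The first summands together hold $\ket X$ and the work qubits. We also write $\ket\emptyset$ for the state in which all memories are in the last level.

\begin{lemma}\label{lem:mem}
If $\Ki$ has weight $w$, there is a sequence of $\poly(n)$ unital channels, each acting on the memories of two adjacent sites, that sends $\ket{X,0}\bra\emptyset$ to $w^{-1}\ket{\Ki X,0}\bra\emptyset$ for all $X$.
\end{lemma}

\begin{IEEEproof}
With one more work qubit, a gate is a unitary followed by the projection of that qubit on $\ket0$. The unitary acts on $O(\log n)$ sites, so it is exactly a product of $\poly(n)$ two-site unitaries \cite{bullock}. Swaps make these sites adjacent. It remains to implement a contraction $A$ on the first summands of two adjacent memories. By the singular value decomposition, $A=(U_1+U_2)/2$ with $U_1,U_2$ unitary. Extend both by the identity on the orthogonal complement, which contains $\ket{\emptyset\emptyset}$. The channel $\frac12\sum_iU_i(\cdot)U_i^\dag$ sends $\ket\psi\bra\emptyset$ to $A\ket\psi\bra\emptyset$ for every $\psi$ in the product of the first summands.
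\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:poly}]
Take the flags as stations, each with its full matrix algebra. For each site $x$, take the link generated by $\Ai_x$ and all operators on the ancillas of $x^+$. Condition (R1) holds. The space $W$ consists of the Hermitian operators on system and memories, tensored with the maximally mixed state of the flags. We suppress this last factor, and write $\omega'$ for the maximally mixed state of the memories.

We combine two registers into $Y=X_1+iX_2$, and leave the third one zero. Any $L\in\Sf(\Li_j)$ that acts trivially on the flags can be written as $L'+iL''$, with $L',L''\in\Sf_h(\Li_j)$ acting trivially on the flags. The move with $L_{11}=L_{22}=L'$ and $L_{21}=-L_{12}=L''$ performs $Y\mapsto cLY$.

Fix a closed walk $x_1,\ldots,x_m,x_{m+1}=x_1$ that visits all sites, with $m\leq2n$. A {\em tour} consists of $m$ moves, of which the $t$-th uses the link of $x_t$ and goes from the flag of $x_t$ to the flag of $x_{t+1}$. All the $L_{ss'}$ below have bounded size. By \eqref{eq:t} and Lemma~\ref{lem:move}, one constant $c$ serves all moves. A tour in which every $L_{0s}$ is zero sends a principal part $X\otimes\omega'$ to $\Si X\otimes\omega'$, where $\Si=\Ei_{x_m}\cdots\Ei_{x_1}$.

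Since $\Si$ has weight $e^{O(n)}$, Proposition~\ref{prop:weight} allows us to choose $p=O(n^5)$ such that
\[
\Ki=\Si\,\Ri^p(\Id-\Ei_\infty)\,\Si^2
\]
has weight $w=c^{5m}$. We now describe the word, following an arbitrary traceless input.

{\em 1) Copying.} Depolarize all ancillas. This leaves $X\otimes\omega$ with $X$ traceless. Run a tour with
\[
L_{10}=c^{t-1}(\Ei_{x_t}-\Ti_{x_t}),\qquad L_{11}=\Ti_{x_t}.
\]
By induction, after $t$ moves the first register is
\[
c^t\big(\Ei_{x_t}\cdots\Ei_{x_1}X-\Ti_{x_t}\cdots\Ti_{x_1}X\big)\otimes\omega' .
\]
At the end, $Y=c^mX'\otimes\omega'$, where $X'$ differs from $\Si X$ by a multiple of $\rho$.

{\em 2) Storing.} Run a tour that, on its first visit to each site, applies to $Y$ the map
\[
e_i\otimes M\mapsto\Tr(M)\,I\otimes\ket{i,0}\bra\emptyset
\]
on that site and its memory. On later visits it applies the identity. Then run a tour that applies the maps $\Ti_{x_t}$ to $Y$. By \eqref{eq:nu}, we obtain
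\[
Y=c^{3m}\nu\,\rho\otimes\ket{X',0}\bra\emptyset ,
\]
and the principal part is $\Si^3X\otimes\omega'$.

{\em 3) Relaxing and computing.} Apply $\Ri^p$ to the system, and the channels of Lemma~\ref{lem:mem} for $\Ki$ to the memories. These maps are admissible and do not touch the flags, so they act separately on the principal part and on $Y$. The system maps leave $Y$ unchanged, because they fix $\rho$. The memory maps leave the principal part unchanged, because they are unital. Put
\[
X''=\Ki X'=\Si\,\Ri^p\Si^3X .
\]
The principal part is now $\Ri^p\Si^3X\otimes\omega'$, and $Y=c^{3m}(\nu/w)\,\rho\otimes\ket{X'',0}\bra\emptyset$.

{\em 4) Retrieving.} Run a tour that, on its first visit to each site $x$, applies to $Y$ the map
\[
A\otimes\ket{i,0}\bra\emptyset\mapsto\Tr(A)\,e_i\otimes\omega'_x ,
\]
extended by zero to the other matrix units of the memory. On later visits it applies the identity. The principal part becomes $X''\otimes\omega'$, and
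\[
Y=\lambda\,X''\otimes\omega',\qquad\lambda=c^{4m}\nu/w\geq c^{-m}.
\]
As $Y$ is Hermitian, the second register is zero. The first is exactly $\lambda$ times the principal part.

{\em 5) Cancelling.} Run a tour with
\[
L_{01}=(\lambda c^t)^{-1}(\Di_{x_t}-\Ei_{x_t}),\qquad L_{11}=\Di_{x_t},
\]
where $\Di_{x_t}$ acts on the system. These maps have bounded size because $\lambda c^m\geq1$. By induction, move $t$ applies $\Di_{x_t}$ to the principal part, and leaves the first register equal to $\lambda c^t$ times the principal part. Since $X''$ is traceless and every site is visited, both end up equal to zero.

The word does not depend on the input and has length $\poly(n)$.
\end{IEEEproof}

\noindent{\em Remark:} The parameters of this word involve $\Tr\rho^{-1}$, which is a product of two partition functions. The theorem bounds the number of maps, and not the classical cost of finding them.

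\subsection{The Ising model}

Consider $n$ qubits on a $\sqrt n\times\sqrt n$ square with free boundary, and $H=-\frac14\sum_{x\sim y}Z_xZ_y$. Let $\beta>0$, and let $\beta_c$ be the critical inverse temperature in this normalization. The algebra $\Ai_x$ is generated by $\Bi(\Hi_x)$ and the local field $\sum_{y\sim x}Z_y$. On diagonal states, $\Ei_x$ is the classical heat-bath update.

No finite product of the $\Ei_x$ sends every state to $\rho$. Indeed, under the usual monotone coupling, the chains started from all plus and from all minus stay ordered, and with positive probability neither of them changes. Their mean magnetizations therefore differ at all times. With general admissible maps the situation is different.

\begin{cor}\label{cor:ising}
For the square-lattice Ising model at fixed $\beta$:
\begin{itemize}
\item[(i)] $\rho$ is finite-time QLS without ancillas, for balls of a radius independent of $n$.
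\item[(ii)] If $\beta<\beta_c$, then with ancillas of bounded dimension $\rho\otimes\omega$ is finite-time QLS for the neighborhoods $x^+$, by a word of length $\poly(n)$.
\item[(iii)] If $\beta>\beta_c$ and each neighborhood has at most $k$ sites, with $k$ fixed, then any word that sends all states to $\rho\otimes\omega$ has length $e^{\Omega(\sqrt n)}$, whatever the dimension of the ancillas.
\end{itemize}
\end{cor}

\begin{IEEEproof}
Part (i) is Theorem~\ref{thm:gibbs}.

For (ii), let $s,s'$ be spin configurations. The map $\Ei_x$ annihilates $\ket s\bra{s'}$ unless $s$ and $s'$ have the same spin and the same local field at $x$. In that case it resamples the common spin. The span of the matrix units with a given difference $s-s'$ is thus invariant under all the $\Ei_x$. Fix a cube $\Lambda$ and one of these spans. If some $\Ei_x$ with $x\in\Lambda$ vanishes on it, then $\sum_{x\in\Lambda}(\Id-\Ei_x)\geq\Id$ there. Otherwise this sum acts, up to sign, as the classical heat-bath generator in $\Lambda$, with the outside spins as boundary condition. For $\beta<\beta_c$, the gap of this generator is bounded below uniformly in the region and in the boundary condition \cite[Thm.~1.1]{bd}; see also \cite{dss}. Hence (b) of Theorem~\ref{thm:poly} holds for large $b$.

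Part (iii) is a standard bottleneck argument; compare \cite{apers,rakovszky}. Let $M=\sum_xZ_x$, and let $\epsilon$ be the equilibrium probability that $|M|\leq2k$. For $\beta>\beta_c$ and free boundary, $\epsilon\leq e^{-\Omega(\sqrt n)}$ \cite{cgms}. Split $\rho\otimes\omega=\rho_++\rho_-$ into its parts with $M>0$ and $M\leq0$. An admissible map $\Phi$ changes $M$ by at most $2k$. So the operator
\[
\Phi(\rho_+)-\rho_+=\rho_--\Phi(\rho_-)
\]
is supported on $|M|\leq2k$. Both $\Phi(\rho_+)$ and $\rho_+$ lie between $0$ and $\rho\otimes\omega$, so its trace norm is at most $2\epsilon$. By contractivity, a word of length $T$ displaces $\rho_+$ by at most $2T\epsilon$. Sending $\rho_+$ to $(\Tr\rho_+)\,\rho\otimes\omega$ requires a displacement that tends to $1/2$.
\end{IEEEproof}

\section{Conclusions}

We have shown that the condition of \cite{tzjv} for asymptotic stabilizability of a full-rank state also characterizes finite-time stabilizability, once each site has a maximally mixed qubit. For the commuting Gibbs states \eqref{eq:gibbs}, a bounded enlargement of the neighborhoods can replace the ancillas. Correlations at all distances, and even long-range order, are therefore compatible with exact convergence. In the ancilla-assisted Ising model, the phase transition shows up in the number of maps that is needed.

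Several questions remain. We do not know whether the ancillas in Theorem~\ref{thm:char} can be removed without changing the neighborhoods, nor whether Theorem~\ref{thm:poly} holds without ancillas. Our polynomial bound uses a local proof of the spectral gap, and it is open whether a global gap is enough. Finally, exact cancellation requires exact parameters, and the invariance of the target does not by itself make the order of the maps irrelevant. Order-independent stabilization in the sense of \cite{jtv17} is not addressed here.

\appendix[Proof of Proposition~\ref{prop:weight}]

The idea is to lift the relaxation to a larger space, on which it is a strict contraction for an explicit local reason. The lift writes a traceless operator as a sum of locally traceless ones, as in the quantum Wasserstein distance \cite{depalma}. Case (a) is a Dobrushin-type argument, and case (b) adapts Knabe's averaging over subsystems \cite{knabe}.

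{\em Conventions.} The map $\Gamma(X)=e^{\beta H/4}Xe^{\beta H/4}$ turns $\langle\cdot,\cdot\rangle_\rho$ into a multiple of the Hilbert--Schmidt inner product. Conjugation by $\Gamma$ enlarges a support $B$ at most to $B^+$, and $\Gamma^{\pm1}$ have weight $e^{O(n)}$. We may therefore estimate all weights after this conjugation, at the cost of a single factor $e^{O(n)}$ at the end. Norms and adjoints below refer to $\langle\cdot,\cdot\rangle_\rho$.

We adjoin a {\em pointer} $\mathbb C^n$, with basis indexed by the sites, and store it in work qubits. An operator acting on boundedly many sites and on the pointer has a weight equal to its norm. We write $1_B=\sum_{x\in B}\ket x\bra x$, and call $L$ {\em accretive} if $L+L^\dag\geq0$. If $\|L\|\leq\epsilon$ and $L=1_BL1_B$, then $L+\epsilon1_B$ is accretive.

{\em The lift.} In case (a), put $\partial_x=\Id-\Di_x$ and let $\Fi_x$ be the heat-bath map \cite{kb}
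\[
\Fi_x(X)=k_x\Di_x(X)k_x^\dag,\qquad k_x=e^{-\beta H_x/2}\big[\Di_x(e^{-\beta H_x})\big]^{-1/2}.
\]
It is trace-preserving because $\Di_x(k_x^\dag k_x)=I$. It fixes $\rho$ because $H-H_x$ acts trivially on $x$ and commutes with $k_x$. In case (b), put $\Fi_x=\Ei_x$ and $\partial_x=\Id-\Ei_x$. In both cases $\Fi_x$ is admissible on $x^+$, and
\[
\Fi_x(\Id-\Di_x)=0,\qquad\partial_x(\Id-\Di_x)=\Id-\Di_x .
\]
Let $Q_x=\Id-\Fi_x$, which is accretive because $\Fi_x$ is a contraction. Put
\[
Q=\sum_xQ_x,\qquad\partial=\sum_x\partial_x\otimes\bra x .
\]
For a trace-annihilating map $M$ supported on $\{y_1,\ldots,y_k\}$, define
\[
J(M)=\sum_{i=1}^k(\Id-\Di_{y_i})\Di_{y_{i-1}}\cdots\Di_{y_1}M\otimes\ket{y_i}.
\]
Since $\Di_{y_k}\cdots\Di_{y_1}M=0$, telescoping gives $\partial J(M)=M$.

We claim that
\begin{equation}\label{eq:inter}
Q\,\partial=\partial\Big(\gamma+\sum_{i=1}^NL_i\Big),
\end{equation}
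where $\gamma>0$ is a constant and $N=O(n^2)$. Each $L_i$ is accretive, has bounded norm, and acts on boundedly many sites and on the pointer.

{\em Proof of \eqref{eq:inter} in case (a).} We have $Q_x\partial_x=\partial_x$, and $[Q_y,\partial_x]=[\Fi_y,\Di_x]$. For $y\neq x$ this commutator vanishes unless $x$ and $y$ are adjacent. In that case it is trace-annihilating and supported on $y^+$. Hence $Q\partial=\partial L$ with
\[
L=1+\sum_{x\neq y}Q_y\otimes\ket x\bra x+\sum_{x\sim y}J([\Fi_y,\Di_x])\bra x ,
\]
where the sums run over ordered pairs. The terms of the first sum are accretive. For $\beta\leq1$ we have $\Fi_y=\Di_y+O(\beta)$. Each term of the second sum thus has norm at most $\epsilon=O(\beta)$, with a constant depending only on $\Delta$ and $d$. It becomes accretive on adding $\epsilon1_{y^+}$. The added operators are diagonal in the pointer and sum to at most $\epsilon\Delta(\Delta+1)$. Choose $\beta_0$ so that this is at most $1/2$, and subtract them from the leading $1$. This gives \eqref{eq:inter} with $\gamma=1/2$, the excess being one more nonnegative term on the pointer.

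{\em Proof of \eqref{eq:inter} in case (b).} Now the $Q_x=\partial_x$ are orthogonal projections. For each cube $\Lambda$ of side $b$ that contains a site, put $\partial_\Lambda=\partial1_\Lambda$, so that $\partial_\Lambda\partial_\Lambda^\dag=\sum_{x\in\Lambda}Q_x$. Let $P_\Lambda$ project on the kernel of $\partial_\Lambda$ within the range of $1_\Lambda$, and put
\[
M_\Lambda=\partial_\Lambda^\dag\partial_\Lambda+\gamma_0P_\Lambda .
\]
The operators $\partial_\Lambda^\dag\partial_\Lambda$ and $\partial_\Lambda\partial_\Lambda^\dag$ have the same nonzero eigenvalues. Therefore
\[
M_\Lambda-\gamma_01_\Lambda\geq0,\qquad\partial M_\Lambda=\sum_{x,y\in\Lambda}Q_yQ_x\otimes\bra x,\qquad b^{-D}\sum_\Lambda1_\Lambda=1 .
\]
Let $u_{xy}\in[0,1]$ be the fraction of the cubes containing $x$ that do not contain $y$. Then
\[
Q\partial=\partial\Big(\gamma_0+b^{-D}\sum_\Lambda(M_\Lambda-\gamma_01_\Lambda)\Big)+\sum_{x\neq y}u_{xy}Q_yQ_x\otimes\bra x .
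\]
If $x$ and $y$ are not adjacent, then $Q_x$ and $Q_y$ commute. The corresponding term of the last sum is $\partial$ times the nonnegative operator $u_{xy}Q_xQ_y\otimes\ket x\bra x$. If they are adjacent, the term is $\partial$ times $u_{xy}Q_yQ_x\otimes\ket y\bra x$, and $u_{xy}\leq r/b$. This operator becomes accretive on adding $(r/b)1_{\{x,y\}}$. The added operators sum to at most $2\Delta r/b$. So \eqref{eq:inter} holds with $\gamma=\gamma_0-2\Delta r/b$.

{\em The weight estimate.} For $0<a\leq1$ with $a\gamma\leq1/2$, let $\Ri_x=\Id-aQ_x$. This is an admissible map and hence a contraction. Put $\Ri=\Ri_n\cdots\Ri_1$. Telescoping twice gives
\[
\Ri=\Id-aQ+a^2\sum_{y<x}Q_xQ_y\Ri_{y-1}\cdots\Ri_1 .
\]
By \eqref{eq:inter} and $Q_x=\partial J(Q_x)$, we have $\Ri\,\partial=\partial\,\hat\Ri$, where
\[
\hat\Ri=\frac1N\sum_{i=1}^N\big(1-a\gamma-aNL_i\big)+a^2\sum_{y<x}J(Q_x)Q_y\Ri_{y-1}\cdots\Ri_1\,\partial .
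\]
Since $L_i$ is accretive,
\[
\|1-a\gamma-aNL_i\|^2\leq(1-a\gamma)^2+a^2N^2\|L_i\|^2 .
\]
The average thus has weight $1-a\gamma+O(a^2n^4)$. The operator $\partial$ has weight $O(n)$, so the last term has weight $O(a^2n^3)$. If $a$ is a small constant times $n^{-4}$, then $\hat\Ri$ has weight $1-a\gamma/2$. Finally,
\[
\Ri^p(\Id-\Ei_\infty)=\partial\,\hat\Ri^p\,J(\Id-\Ei_\infty),
\]
and $J(\Id-\Ei_\infty)$ has weight $e^{O(n)}$. The total weight is $e^{O(n)}(1-a\gamma/2)^p$, as claimed. \hfill$\blacksquare$

\end{document}
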